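# Averaging time determines optimization time: a nested heavy-ball algorithm with gradient tracking and a matching lower bound

Claude

*Autonomous unpublished manuscript*

**Abstract:** Distributed first-order methods spend their time estimating averages of gradients, by communication and by sampling. This paper shows that the cost of that one-shot task determines the cost of optimization. The objective is a strongly convex weighted average of smooth components, with condition number $Q$. The components are stored on a network with arbitrary latencies and are evaluated under general scheduling constraints. Let $\delta(t)$ be the least error with which the system can average vectors in time $t$, and let $t^*$ be the time of exact averaging. We prove that the minimax time to reach a small relative error $\epsilon$ is $(t^*+\sqrt Q\sup_t t\sqrt{\delta(t)})\ln(1/\epsilon)$. The remaining factor is subpolynomial in the inverse of the smallest weight and is independent of $Q$, $\epsilon$, and the hardware. The law holds for convex and for nonconvex components, with different measures of averaging error. A nested heavy-ball method attains it, and the lower bound applies to every randomized algorithm on every such system.

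**Key words:** Distributed optimization; Gradient tracking; Heavy-ball method; Variance reduction; Time complexity; Lower bound

## 1 Introduction

In machine learning, signal processing, and networked control, the terms of an objective function are often held by different machines. The machines then cooperate to solve

$$\mathrm{P0}:\quad \min_{x\in\mathbb R^n} f(x)=\sum_{h=1}^N\omega_hf_h(x),\qquad \omega_h>0,\quad\sum_{h=1}^N\omega_h=1,$$

where $f_h$ can be evaluated only at the node that stores it. Nodes may differ in speed, position, and amount of data. We ask how much time P0 requires on a given system.

### 1.1 Literature review

Gradient tracking (Nedić et al., 2017) estimates the average gradient across a network, and variance reduction (Johnson and Zhang, 2013; Defazio et al., 2014) estimates it across samples. Xin et al. (2020) combined the two in GT-SAGA. Sun et al. (2021) added a heavy-ball term and studied linear convergence with unequal sample sizes and possibly nonconvex components. They left a proof of acceleration open. A single heavy-ball term does not accelerate in the worst case on one machine (Goujaud et al., 2023).

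For convex local functions, Scaman et al. (2017) and Kovalev et al. (2020) obtained optimal accelerated rates in terms of the diameter or the spectral gap. Hendrikx et al. (2021), Li et al. (2022), and Liu Y et al. (2024) treated finite sums. For $N$ nonconvex components on one machine, $\tilde O(N+N^{3/4}\sqrt Q)$ gradients suffice (Shalev-Shwartz, 2016; Allen-Zhu, 2018). Zhou and Gu (2019) matched this for linear-span algorithms under average smoothness. Liu Z and Low (2024) gave a decentralized method for this class.

Woodworth et al. (2018) described parallel systems by oracle graphs and gave lower bounds in terms of depth and size. Even et al. (2021) studied unequal delays. Tyurin and Richtárik (2024) found optimal times on heterogeneous networks for stochastic oracles with bounded variance. When the local functions differ, each iteration of their method waits for every worker. Each of these theories describes the hardware by a few chosen parameters.

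### 1.2 Motivations and contributions

Tracking and sampling are both ways of averaging approximately. Behind the question of Sun et al. (2021) therefore lies a general one: given how well a system can average, how much can momentum achieve on it? Our answer is

$$\text{optimal time}\approx\Big(t^*+\sqrt Q\,\sup_{t>0}t\sqrt{\delta(t)}\Big)\ln\frac1\epsilon .\tag{1}$$

The contributions are as follows:

1. We turn any family of averaging rules, biased or unbiased, into an algorithm that attains Eq. (1). It nests heavy-ball iterations and uses slow, accurate averages only in the outer loops.

2. We prove the converse on each individual system. Every obstacle to averaging yields a quadratic problem that is hard for all randomized algorithms. To our knowledge, no such equivalence was known.

3. We evaluate Eq. (1) for arbitrary latencies, evaluation costs, and smoothness constants. Even on one machine this gives a polynomial improvement. A $\mu$-strongly convex sum of $L_h$-smooth functions needs about $N+(\sum_hL_h^{2/5})^{5/4}/\sqrt\mu$ gradients.

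Several ingredients are borrowed. The algorithm uses accelerated proximal iterations (Monteiro and Svaiter, 2013; Frostig et al., 2015; Lin et al., 2015) and gradient-corrected subproblems (Shamir et al., 2014). Its nesting resembles recursive preconditioning (Spielman and Teng, 2014) and nested variance reduction (Zhou et al., 2018). The lower bound uses the chain of Nesterov (2004), the Fock space of free probability (Voiculescu et al., 1992), ball growing (Leighton and Rao, 1999), and the two distant groups of Scaman et al. (2017). It also extends the single-matrix Krylov simulation argument (Chewi et al., 2023; Dereziński et al., 2026; Shamir, 2026) to several matrices.

Throughout, $\|\cdot\|$ is the Euclidean or operator norm, $\otimes$ is the tensor product, and $G_\Phi(x)=\Phi(x)-\min\Phi$. The letter $C$ denotes absolute constants, and $K=1/\min_h\omega_h$.

## 2 Problem formulation and algorithm development

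### 2.1 Distributed optimization problem

**Assumption 1** The function $f$ is $\mu$-strongly convex.

**Assumption 2** Each $\nabla f_h$ is $L$-Lipschitz, and $Q=L/\mu\ge4$.

We treat two classes together. The *general class*, indexed by $q=1$, has no further restriction. In the *convex class*, indexed by $q=2$, every $f_h$ is convex. Unequal smoothness is included: for a sum of $L_h$-smooth functions $\tilde f_h$, take $L=\sum_hL_h$, $\omega_h=L_h/L$, and $f_h=\tilde f_h/\omega_h$.

Each component is stored at one node of a finite connected undirected network. Information travels from node $i$ to node $j$ in the shortest-path time $d(i,j)$. A *call* $(h,a,b)$, with $0\le a<b$, starts at time $a$ at the node storing $f_h$. It delivers there, at time $b$, the value and gradient of $f_h$ at the chosen point. A *schedule* is a finite collection of calls, and the hardware specifies which schedules are *feasible*.

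**Assumption 3** Subcollections and time translates of feasible schedules are feasible. So is the union of two feasible schedules when one ends no later than the other starts. Every component occurs in some feasible schedule. For each $T$, feasible schedules within $[0,T]$ have bounded size.

An algorithm knows the system, the weights, $L$, and $\mu$. Each node chooses its calls from a shared random seed and the answers that could have reached it. The calls of every run must form a feasible schedule. Arithmetic is free and messages are unrestricted.

Let $T^*(\epsilon)$ be the infimum of the times $T$ for which, in every dimension, some algorithm outputs at some node by time $T$ a point $\hat x$ satisfying $\mathbb E\,G_f(\hat x)\le\epsilon G_f(0)$ on the whole class.

**Remark 1** Assumption 3 allows unequal costs, multicore nodes, batching discounts, pipelines, and resources shared between nodes. A server that dispatches calls to workers with different speeds, delays, and overlapping datasets is a system with one node.

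We now define the averaging problem. Fix a root $o$, and let $d_h$ be the distance from $o$ to the node storing $f_h$. A set $S$ of components is *$t$-collectable* if one feasible schedule contains, for each $h\in S$, a call $(h,a,b)$ with $d_h\le a<b\le t-d_h$. An *averaging rule of duration $t$* is a random vector $\alpha\in\mathbb R^N$ whose support is always $t$-collectable.

For a family of vectors $v=(v_h)$ in any Euclidean space, put

$$\bar v=\sum_h\omega_hv_h,\qquad \|v\|_\star=\begin{cases}\max_h\|v_h\|,&q=1,\\ \big(\sum_h\omega_h\|v_h\|^2\big)^{1/2},&q=2.\end{cases}\tag{2}$$

The *error* of a rule is

$$\sup_{\|v\|_\star\le1}\Big(\mathbb E\Big\|\sum_h\alpha_hv_h-\bar v\Big\|^2\Big)^{q/2}.\tag{3}$$

Let $\delta_o(t)$ be the infimum of the errors of rules of duration $t$. Let $t_o^*$ be the infimum of the $t$ for which the set of all components is $t$-collectable. Assumption 3 gives $0<t_o^*<\infty$. Define

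$$H_o=\sup_{t>0}t\sqrt{\delta_o(t)},\qquad \mathcal T=\min_o\big(t_o^*+\sqrt Q\,H_o\big).\tag{4}$$

### 2.2 Algorithm development

Fix a root attaining the minimum in Eq. (4) and omit its subscript. Set

$$B=\Big\lceil e^{\sqrt{\ln(16K)\ln\ln(16K)}}\Big\rceil,\qquad \epsilon_0=\frac1{2000B^2},\qquad \eta=\frac{\epsilon_0}{2000},$$

$$\bar k=\lceil4B\ln(4/\epsilon_0)\rceil,\qquad \lambda_j=64LB^{1-2j},\qquad t_j=500HB^{j+1/2}.$$

We have $\delta(t_j)\le H^2/t_j^2=\eta\lambda_j/(4L)$. We may therefore fix a *level-$j$ rule* of duration $t_j$ and error at most $\eta\lambda_j/L$.

Given vectors $w$ and $g$, level $j$ approximately minimizes

$$\Phi(x)=f(x)+\langle g-\nabla f(w),x\rangle+\frac{\lambda_j}2\|x-w\|^2.\tag{5}$$

Since $\nabla\Phi(w)=g$ is known, only gradient differences have to be averaged.

---

**Algorithm 1** $\mathrm{Solve}_j(w,g)$

If $j=0$, return $w-g/\lambda_0$. Otherwise set $y_{-1}=y_0=w$.

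For $k=0,1,\dots,\bar k-1$, draw a fresh $\alpha$ from the level-$j$ rule and set

$$g_k=g+\sum_h\alpha_h\big(\nabla f_h(y_k)-\nabla f_h(w)\big)+\lambda_j(y_k-w),$$

$$y_{k+1}=\mathrm{Solve}_{j-1}\big(y_k,\;g_k-(1-1/B)^2\lambda_{j-1}(y_k-y_{k-1})\big).$$

Return $y_{\bar k}$.

---

The root obtains $g_k$ in time $2t_j$ by running the schedule of $\alpha$ once at $y_k$ and once at $w$. At level 1 the update is the heavy-ball step

$$y_{k+1}=y_k-g_k/\lambda_0+(1-1/B)^2(y_k-y_{k-1}).$$

The outermost loop uses exact gradients, each obtained within time $2t^*$.

---

**Algorithm 2** The complete method

Let $J\ge0$ be the least integer with $HB^J\ge t^*$. Set $\rho=\lambda_J$, $\theta=\sqrt{\mu/(\mu+\rho)}$, $\bar r=\lceil2\log_2(2+2L/\rho)\rceil$, and $y_0=z_0=0$.

For $k=0,1,\dots$:

1. Set $c_k=(y_k+\theta z_k)/(1+\theta)$ and $y=c_k$.
2. Repeat $\bar r$ times: $y\leftarrow\mathrm{Solve}_J\big(y,\nabla f(y)+\rho(y-c_k)\big)$.
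3. Set $y_{k+1}=y$ and $z_{k+1}=(1-\theta)z_k+\theta y-\theta\nabla f(y)/\mu$.

---

The averages are taken one after another, so all calls together form a feasible schedule.

## 3 Convergence analysis and optimality of the proposed algorithm

### 3.1 Preliminaries

**Lemma 1** If the set of all components is $t$-collectable, then $\delta_o(t)=0$. Otherwise $K^{-q}\le\delta_o(t)\le1$. Consequently $t_o^*/K\le H_o\le t_o^*$.

**Proof** The rule $\alpha=\omega$ is exact, and the rule $\alpha=0$ has error at most 1. Orthonormal vectors $v_h$ have $\|v\|_\star=1$. On them, any combination that omits a component is at distance at least $1/K$ from $\bar v$. ∎

**Lemma 2** If $\Phi$ is $\Lambda$-strongly convex and $\Phi'=\Phi+\langle\zeta,\cdot\rangle$, then $G_{\Phi'}\le2G_\Phi+\|\zeta\|^2/\Lambda$.

**Proof** Let $\bar y$ minimize $\Phi$. Then $\min\Phi'\ge\Phi'(\bar y)-\|\zeta\|^2/(2\Lambda)$. Also $\langle\zeta,x-\bar y\rangle\le\|\zeta\|^2/(2\Lambda)+G_\Phi(x)$. Combining these bounds proves the claim. ∎

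The next lemma is a form of the Monteiro–Svaiter inequality.

**Lemma 3** Let $\Phi$ be differentiable and $\lambda$-strongly convex, with minimizer $x^\circ$. For $0<\theta<1$ put $\Lambda=\lambda/\theta^2$, $\rho=\Lambda-\lambda$, and

$$\Psi(y,z)=G_\Phi(y)+\frac\lambda2\|z-x^\circ\|^2 .$$

For any $y,z,y^+$, let $c=(y+\theta z)/(1+\theta)$, $g=\nabla\Phi(y^+)$, and $z^+=(1-\theta)z+\theta y^+-\theta g/\lambda$. Then

$$\Psi(y^+,z^+)\le(1-\theta)\Psi(y,z)+\frac{\|g+\rho(y^+-c)\|^2-\rho^2\|y^+-c\|^2}{2\Lambda}.\tag{6}$$

**Proof** Assume $x^\circ=0$ and $\Phi(0)=0$. Convexity and strong convexity give

$$\Phi(y^+)\le(1-\theta)\big(\Phi(y)+\langle g,y^+-y\rangle\big)+\theta\Big(\langle g,y^+\rangle-\frac\lambda2\|y^+\|^2\Big).$$

Convexity of the squared norm gives

$$\frac\lambda2\|z^+\|^2\le\frac\lambda2\big((1-\theta)\|z\|^2+\theta\|y^+\|^2\big)-\theta\langle g,(1-\theta)z+\theta y^+\rangle+\frac{\|g\|^2}{2\Lambda}.$$

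When these are added, the inner products sum to $(1-\theta^2)\langle g,y^+-c\rangle$. Since $1-\theta^2=\rho/\Lambda$, inequality (6) follows. ∎

### 3.2 Auxiliary results

Lemmas 4 and 5 analyze Algorithm 1. Lemmas 6–8 construct the hard problems.

**Lemma 4** In a call at level $j\ge1$, let $\zeta_k=g_k-\nabla\Phi(y_k)$. Conditionally on the past,

$$\mathbb E\|\zeta_k\|^2\le4\eta\lambda_j\big(G_\Phi(y_k)+G_\Phi(w)\big).$$

**Proof** The vector $\zeta_k$ is the averaging error on the family $v_h=\nabla f_h(y_k)-\nabla f_h(w)$. Let $x^\circ$ minimize $\Phi$.

For $q=1$ we have $\mathbb E\|\zeta_k\|^2\le\eta^2\lambda_j^2\|y_k-w\|^2$. The claim follows from $\|x-x^\circ\|^2\le2G_\Phi(x)/\lambda_j$ and $\eta\le1$.

For $q=2$ we have $\mathbb E\|\zeta_k\|^2\le\eta\lambda_j\|v\|_\star^2/L$. Since each $f_h$ is convex and smooth,

$$\sum_h\omega_h\|\nabla f_h(x)-\nabla f_h(x^\circ)\|^2\le2L\big(f(x)-f(x^\circ)-\langle\nabla f(x^\circ),x-x^\circ\rangle\big)\le2LG_\Phi(x).$$

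Hence $\|v\|_\star^2\le4L(G_\Phi(y_k)+G_\Phi(w))$. ∎

**Lemma 5** For all $j,w,g$, the output $y$ of $\mathrm{Solve}_j(w,g)$ satisfies $\mathbb E\,G_\Phi(y)\le\epsilon_0G_\Phi(w)$.

**Proof** For $j=0$ we have $\nabla\Phi(y)=\nabla f(y)-\nabla f(w)$, so $G_\Phi(y)\le L^2\|g\|^2/(2\lambda_0^3)$. Smoothness gives $G_\Phi(w)\ge\|g\|^2/(4\lambda_0)$. The claim follows because $2L^2/\lambda_0^2\le\epsilon_0$.

Let $j\ge1$ and assume the claim at level $j-1$. Use Lemma 3 with $\lambda=\lambda_j$, $\theta=1/B$, and $\Lambda=\lambda_{j-1}$. Define

$$z_k=y_{k-1}+\frac{y_k-y_{k-1}}\theta,\qquad c_k=\frac{y_k+\theta z_k}{1+\theta},\qquad \Phi_k=\Phi+\frac\rho2\|\cdot-c_k\|^2,$$

and put $\Psi_k=\Psi(y_k,z_k)$ and $X_k=G_{\Phi_k}(y_{k+1})$.

We first bound $X_k$. Since $\rho(c_k-y_k)=(1-\theta)^2\Lambda(y_k-y_{k-1})$, the objective of the inner call is $\Phi_k+\langle\zeta_k,\cdot\rangle$ up to a constant. Moreover,

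$$G_{\Phi_k}(y_k)\le G_\Phi(y_k)+\frac\lambda2\|z_k-y_k\|^2\le3\Psi_k .$$

Apply Lemma 2, the induction hypothesis, Lemma 2 again, and Lemma 4. Conditionally on the past,

$$\mathbb EX_k\le12\epsilon_0\Psi_k+\frac2\Lambda\mathbb E\|\zeta_k\|^2\le12\epsilon_0\Psi_k+8\eta\theta^2\big(\Psi_k+G_\Phi(w)\big).\tag{7}$$

Next let $\bar y$ minimize $\Phi_k$. With $y^+=\bar y$, Lemma 3 produces the point $\bar z=y_k+(\bar y-y_k)/\theta$ and gives $\Psi(\bar y,\bar z)\le(1-\theta)\Psi_k$. Thus $y_k$, $z_k$, and $\bar z$ lie within $R=\sqrt{2\Psi_k/\lambda}$ of $x^\circ$, and

$$\|\bar y-c_k\|=\theta\Big\|\bar z-\frac{z_k+\theta y_k}{1+\theta}\Big\|\le2\theta R .$$

Put $\Delta=\|y_{k+1}-\bar y\|\le\sqrt{2X_k/\Lambda}$. Then $\|z_{k+1}-\bar z\|=\Delta/\theta$, and

$$\Phi(y_{k+1})-\Phi(\bar y)\le X_k+\rho\|\bar y-c_k\|\Delta\le X_k+\frac{2\lambda R\Delta}\theta,$$

$$\frac\lambda2\|z_{k+1}-x^\circ\|^2-\frac\lambda2\|\bar z-x^\circ\|^2\le\frac{\lambda R\Delta}\theta+X_k .$$

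Since $\lambda R\Delta/\theta\le2\sqrt{\Psi_kX_k}$ and $\theta\le1/2$,

$$\Psi_{k+1}\le(1-\theta)\Psi_k+6\sqrt{\Psi_kX_k}+2X_k\le\Big(1-\frac\theta2\Big)\Psi_k+\frac{19}\theta X_k.\tag{8}$$

Inequalities (7) and (8) yield $\mathbb E\Psi_{k+1}\le(1-\theta/4)\mathbb E\Psi_k+152\eta\theta G_\Phi(w)$. Finally $\Psi_0\le2G_\Phi(w)$, so

$$\mathbb E\Psi_{\bar k}\le\big(2e^{-\bar k\theta/4}+608\eta\big)G_\Phi(w)\le\epsilon_0G_\Phi(w).\qquad∎$$

We turn to the lower bound. Fix a family $v$ with $\bar v\ne0$, and let $V_S=\operatorname{span}\{v_h:h\in S\}$. Call $S$ *poor* if $\operatorname{dist}(\bar v,V_S)\ge\|\bar v\|/\sqrt2$.

An algorithm *fits in $\bar s$ stages* if one machine can simulate its calls in at most $\bar s$ consecutive stages of the following form. A stage begins with a possibly empty batch of calls determined by earlier stages. It continues with an adaptive sequence of calls whose components form a poor set. This set may depend on the run.

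**Lemma 6** There is a root $o$ with the following property. Whenever $t>0$ and $\delta=\delta_o(t)>0$, there is a family $v$ with $\|v\|_\star\le1$ and $\|\bar v\|^q\ge\delta/289$ for which every algorithm running for time $T$ fits in $2+24\ln(2K)T/t$ stages.

**Proof** The *mass* of a set of nodes is the total weight stored there. Choose $o$ as the center of a smallest closed ball of mass at least $1/4$. Let $\nu$ be the mass at distance greater than $t/4$ from $o$.

*Case 1: $\nu\ge\delta/4$.* Put $\ell=t/(8\log_2(2K))$. We first find node sets $\mathcal X,\mathcal Y$, each of mass at least $\delta/8$, at distance at least $\ell$.

If the smallest ball has radius at most $t/8$, take that ball and the nodes beyond distance $t/4$. Otherwise every ball of radius $t/8$ has mass below $1/4$. In that case, repeatedly choose a remaining node of positive mass, and let $m(k)$ be the remaining mass within distance $k\ell$ of it. The least $k\ge0$ with $m(k+1)\le2m(k)$ is at most $\log_2K$. Keep the remaining nodes within $k\ell$ as a cluster, and remove all those within $(k+1)\ell$.

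The clusters are more than $\ell$ apart. Each has mass below $1/4$, and their total mass is at least $1/2$. They can therefore be divided into two groups of mass at least $1/8$.

Take orthonormal vectors $e_1,e_2$. Let $v_h$ be a constant multiple of $e_1$ on $\mathcal X$, a constant multiple of $e_2$ on $\mathcal Y$, and zero elsewhere. Choose the multiples so that $\bar v=(\delta/8)^{1/q}(e_1+e_2)/\sqrt2$. Then $\|v\|_\star\le1$, and every set of components that avoids $\mathcal X$ or avoids $\mathcal Y$ is poor.

Consider the calls starting in $[k\ell,(k+1)\ell)$. Put a call at node $i$ in a first stage if it starts before $k\ell+d(i,\mathcal Y)$, and in a second stage otherwise. Order each stage by starting time. By the triangle inequality, the first stage does not depend on the second. The first avoids $\mathcal Y$ and the second avoids $\mathcal X$. There are $2\lceil T/\ell\rceil$ stages, which is within the stated bound.

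*Case 2: $\nu<\delta/4$.* Put

$$\varrho=\delta^{1/q}\ge1/K,\qquad \xi=\varrho/24,\qquad k_0=\lceil\ln(8K^2)/\ln(4/3)\rceil,\qquad \ell=t/(2k_0).$$

Let $\mathcal N=\{h:d_h\le t/4\}$. Let $\mathcal A$ consist of the vectors $\alpha$ whose support lies in $\mathcal N$ and can be evaluated by a feasible schedule within $[0,\ell]$. For families vanishing outside $\mathcal N$, define

$$\varphi_\alpha(v)=\Big\|\bar v-\sum_h\alpha_hv_h\Big\|^2-\frac12\|\bar v\|^2 .$$

We claim that some such family with $\|v\|_\star\le1$ has $\varphi_\alpha(v)\ge\xi^2$ for every $\alpha\in\mathcal A$.

Suppose not. The Gram matrices of these families form a compact convex set, on which each $\varphi_\alpha$ is linear. Finitely many of the open sets $\{\varphi_\alpha<\xi^2\}$ cover it. The minimax theorem and homogeneity then give a random $\alpha\in\mathcal A$ such that

$$\mathbb E\Big\|\bar v-\sum_h\alpha_hv_h\Big\|^2\le\frac12\|\bar v\|^2+\xi^2\|v\|_\star^2\tag{9}$$

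for all families vanishing outside $\mathcal N$.

For such a family with $\|v\|_\star\le1$, use independent copies $\alpha^{(k)}$ to define

$$a_0=0,\qquad a_{k+1}=a_k+\sum_{h\in\mathcal N}\alpha_h^{(k)}\Big(v_h-\frac{a_k}{1-\nu}\Big).$$

The family in parentheses, extended by zero, has average $\bar v-a_k$ and norm at most $3(1+\|\bar v-a_k\|)$. By inequality (9), the numbers $E_k=\mathbb E\|\bar v-a_k\|^2$ satisfy

$$E_{k+1}\le\tfrac12E_k+18\xi^2(1+E_k)\le\tfrac34E_k+18\xi^2 .$$

Hence $E_{k_0}\le(3/4)^{k_0}+72\xi^2\le\varrho^2/4$.

The vector $a_{k_0}$ is a linear combination of the $v_h$ with coefficients independent of $v$. Its support can be evaluated within $[t/4,3t/4]$, so it defines a rule of duration $t$. For an arbitrary family with $\|v\|_\star\le1$, the components outside $\mathcal N$ contribute at most $\nu^{1/q}<\varrho/2$ to the average. This rule therefore has error less than $\varrho^q=\delta$, a contradiction.

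For the family supplied by the claim, $\alpha=0$ gives $\|\bar v\|\ge\sqrt2\xi\ge\varrho/17$. Also, every set that can be evaluated within time $\ell$ is poor.

Form one stage from the calls ending in $(k\ell,(k+1)\ell]$. Those started by time $k\ell$ form its batch. The others lie inside the window, so their components form a poor set, and we order them by starting time. There are $\lceil2k_0T/t\rceil$ stages, and $2k_0\le24\ln(2K)$. ∎

Let $\mathcal V$ be the span of the $v_h$. Consider the Hilbert space

$$\mathbb F=\bigoplus_{k\ge0}\mathcal V^{\otimes k},\qquad\mathcal V^{\otimes0}=\mathbb R\Omega,\qquad\|\Omega\|=1 .$$

Let $\Pi$ be the projection onto $\Omega$, and let $Z(a)x=x\otimes a$. Then $\|Z(a)\|=\|a\|$, and $Z(a)^{\mathrm T}$ contracts the last tensor factor with $a$.

**Lemma 7** Let $\|v\|_\star\le1$ and $\bar v\ne0$. There are a number $\sigma\ge\frac34\|\bar v\|^q$, a unit vector $u\in\mathcal V$, and self-adjoint operators $A_h$ on $\mathbb F$ with the following properties.

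(a) $\operatorname{dist}(u,V_S)\ge1/2$ for every poor $S$.

(b) $A_h$ is a linear combination of $I$, $\Pi$, $Z(v_h)$, $Z(v_h)^{\mathrm T}$, and $Z(v_h)Z(v_h)^{\mathrm T}$.

(c) $\|A_h\|\le L$ and $A=\sum_h\omega_hA_h\succeq\mu I$. If $q=2$, then each $A_h\succeq\mu I$.

(d) $Ax^\circ=\mu\Omega/(1-r)$, where $x^\circ=\sum_{k\ge0}r^ku^{\otimes k}$ and $r\in(0,1)$ solves

$$\frac{(1-r)^2}r=\frac{256}{\sigma Q}.\tag{10}$$

**Proof** Put $\beta=L/256$, so that $\beta\sigma=\mu r/(1-r)^2$. We use the identities

$$Z(a)^{\mathrm T}x^\circ=r\langle a,u\rangle x^\circ,\qquad rZ(u)x^\circ=x^\circ-\Omega .$$

For $q=1$, take $\sigma=\|\bar v\|\le1$, $u=\bar v/\sigma$, and

$$A_h=\mu I+\beta\sigma(2I-\Pi)-\beta\big(Z(v_h)+Z(v_h)^{\mathrm T}\big).$$

Then $\|A_h\|\le\mu+4\beta\le L$. With $Z=Z(u)$ we have $ZZ^{\mathrm T}\preceq I-\Pi$, so

$$A-\mu I=\beta\sigma(2I-\Pi-Z-Z^{\mathrm T})\succeq\beta\sigma(I-Z)(I-Z)^{\mathrm T}\succeq0 .$$

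The identities give $Ax^\circ=\beta\sigma(1/r-1)\Omega$, which is (d).

For $q=2$, replace $v_h$ by zero whenever $\|\bar v\|\|v_h\|>8$, and call the new family $v'$. Then

$$\|\bar v'-\bar v\|\le\frac{\|\bar v\|}8\sum_h\omega_h\|v_h\|^2\le\frac{\|\bar v\|}8 .$$

Put $c=\|\bar v'\|$, $u=\bar v'/c$, and $\sigma=c^2\ge\frac34\|\bar v\|^2$. Property (a) follows from $(1/\sqrt2-1/8)/(9/8)>1/2$.

Let $\hat v_h=v_h'/\|v_h'\|$, with $\hat v_h=0$ if $v'_h=0$. Define

$$s_h=(1-r)c\|v_h'\|\le9,\qquad b_h=r\langle\hat v_h,u\rangle+s_h,\qquad R_h=Z(\hat v_h)^{\mathrm T}-b_hI,$$

$$A_h=\mu'I+\beta R_h^{\mathrm T}R_h,\qquad\mu'=\mu\big(1+r-r\|v'\|_\star^2\big)\in[\mu,2\mu].$$

Since $\|R_h\|\le11$ and $Q\ge4$, we have $\mu I\preceq A_h\preceq LI$. Furthermore $R_hx^\circ=-s_hx^\circ$, and

$$\sum_h\omega_hs_h\hat v_h=(1-r)\sigma u,\qquad\sum_h\omega_hs_hb_h=r(1-r)\sigma+(1-r)^2\sigma\|v'\|_\star^2 .$$

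Therefore

$$\beta\sum_h\omega_hR_h^{\mathrm T}R_hx^\circ=-\frac{\mu(x^\circ-\Omega)}{1-r}+\Big(\frac{\mu r^2}{1-r}+\mu r\|v'\|_\star^2\Big)x^\circ=\frac{\mu\Omega}{1-r}-\mu'x^\circ .$$

This proves (d). ∎

**Lemma 8** Let $v$ and $r$ be as in Lemma 7, and fix integers $\bar s,\bar m$. In some finite dimension, every randomized algorithm that makes at most $\bar m$ calls and fits in $\bar s$ stages satisfies

$$\mathbb E\,G_f(\hat x)\ge\tfrac18r^{8\bar s+2}G_f(0)>0$$

on some quadratic problem of the class.

**Proof** *Step 1: the reachable subspaces.* Let $V_s=V_{S_s}$ for arbitrary poor sets $S_1,S_2,\dots$. Put $\mathcal K_0=\mathbb R\Omega$, and define $\mathcal K_s$, one tensor degree at a time, by

$$\mathcal K_s=\mathbb R\Omega\oplus(\mathcal K_s\otimes V_s)\oplus(\mathcal K_{s-1}\otimes V_s^\perp).\tag{11}$$

Induction on the degree gives

$$\mathcal K_{s-1}\subset\mathbb R\Omega\oplus(\mathcal K_{s-1}\otimes\mathcal V)\subset\mathcal K_s\subset\mathbb R\Omega\oplus(\mathcal K_s\otimes\mathcal V).$$

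By property (b), it follows that

$$A_h\mathcal K_{s-1}\subset\mathcal K_s\ \text{ for all }h,\qquad A_h\mathcal K_s\subset\mathcal K_s\ \text{ for }h\in S_s.\tag{12}$$

Let $D_s=\operatorname{dist}^2(x^\circ,\mathcal K_s)$, and let $\pi_s\le3/4$ be the squared norm of the projection of $u$ onto $V_s$. Since $x^\circ=\Omega+rx^\circ\otimes u$ and $D_s\le D_{s-1}$, Eq. (11) gives

$$D_s=r^2\big(\pi_sD_s+(1-\pi_s)D_{s-1}\big)\ge\frac{r^2}4(3D_s+D_{s-1}).$$

Hence $D_s\ge r^2D_{s-1}/(4-3r^2)\ge r^8D_{s-1}$. As $D_0=r^2/(1-r^2)$, we obtain

$$D_{\bar s}\ge D:=\frac{r^{8\bar s+2}}{1-r^2}.$$

*Step 2: a finite instance.* Compress each $A_h$ to the space $\mathbb F_M$ of tensors of degree at most $M$. This preserves (c). It also preserves (12), because each $\mathcal K_s$ is the sum of its homogeneous parts.

Put $b=\mu\Omega/(1-r)$. The solution $x_M$ of the compressed equation $Ax=b$ is the $A$-orthogonal projection of $x^\circ$ onto $\mathbb F_M$. Thus $x_M\to x^\circ$ and $0<\langle b,x_M\rangle\le\mu/(1-r)$. Fix $M$ so large that $\operatorname{dist}^2(x_M,\mathcal K_{\bar s})\ge D/2$ for every choice of poor sets.

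Let $R=2(\bar m+1)\dim\mathbb F_M$. Let $U$ be a Haar-random orthogonal map of $\mathbb F_M\otimes\mathbb R^R$, and set

$$f_h(x)=\tfrac12\langle x,U(A_h\otimes I)U^{\mathrm T}x\rangle-\langle U(b\otimes e_1),x\rangle .$$

This problem belongs to the class. Its minimizer is $x^*=U(x_M\otimes e_1)$. The value $G_f(0)$ is independent of $U$ and is at most $\mu/(2(1-r))$.

*Step 3: revealing $U$ gradually.* Fix the algorithm's seed. We maintain a subspace $E$ on which $U^{\mathrm T}$ has been revealed. Conditionally on what is revealed, its restriction to $E^\perp$ is a uniformly random isometry onto $(U^{\mathrm T}E)^\perp$. Two operations preserve this property.

- For an already determined $x\notin E$, reveal $U^{\mathrm T}x$. The unit vector along the component of $x$ orthogonal to $E$ has a uniform image. Generate that image by projecting a fresh standard Gaussian vector $\gamma$ onto $(U^{\mathrm T}E)^\perp$ and normalizing. This adds only $\gamma$ to $U^{\mathrm T}E$.
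- For an already determined $y$, reveal $Uy$. This adds only $y$ to $U^{\mathrm T}E$.

Begin by revealing $U(b\otimes e_1)$. To answer a call at $x$, apply the first operation to $x$ and the second to $(A_h\otimes I)U^{\mathrm T}x$. In a batch, process all points before any answer. Finally apply the first operation to $\hat x$.

At most $\bar m+1$ Gaussian vectors are needed, and we draw them in advance. View each as a matrix with $\dim\mathbb F_M$ rows, and let $W\subset\mathbb R^R$ be the span of all the rows. By (12), after stage $s$,

$$U^{\mathrm T}E\subset\mathcal K_s\otimes e_1+\mathbb F_M\otimes W,$$

where $\mathcal K_s$ is built from the poor sets of the run. Projecting onto $\mathbb F_M\otimes W^\perp$ gives

$$\|\hat x-x^*\|^2\ge\operatorname{dist}^2(e_1,W)\,D/2 .$$

The law of $W$ is rotation invariant and $\dim W\le R/2$, so $\mathbb E\operatorname{dist}^2(e_1,W)\ge1/2$. Hence

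$$\mathbb E\,G_f(\hat x)\ge\frac{\mu D}8\ge\frac{r^{8\bar s+2}}{4(1+r)}G_f(0).$$

Averaging over the seed and then fixing a suitable $U$ proves the lemma. ∎

### 3.3 Main results

**Proposition 1** For $0<\epsilon\le1/2$, Algorithm 2 reaches $\mathbb E\,G_f(y_k)\le\epsilon G_f(0)$ within time

$$e^{C\sqrt{\ln(16K)\ln\ln(16K)}}\;\mathcal T\ln(1/\epsilon).$$

**Proof** Condition on the past at iteration $k$. Let $\bar y$ minimize $\Phi_k=f+\frac\rho2\|\cdot-c_k\|^2$, and put $\zeta=\nabla\Phi_k(y_{k+1})$. Every call to $\mathrm{Solve}_J$ in this iteration has objective $\Phi_k$ up to a constant. Lemma 5 and smoothness give

$$\mathbb E\|\zeta\|^2\le2^{-\bar r}(L+\rho)^2\|c_k-\bar y\|^2\le\tfrac14\rho^2\|c_k-\bar y\|^2 .$$

Strong convexity gives $\rho\|c_k-\bar y\|\le\rho\|y_{k+1}-c_k\|+\|\zeta\|$. Together these imply $\mathbb E\|\zeta\|^2\le\rho^2\mathbb E\|y_{k+1}-c_k\|^2$. Lemma 3, with $\Phi=f$ and $\lambda=\mu$, now yields

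$$\mathbb E\,G_f(y_k)\le2(1-\theta)^kG_f(0),\qquad \theta^{-1}\le1+8\sqrt{BQ}\,B^{-J}.$$

The duration $T_j$ of $\mathrm{Solve}_j$ satisfies $T_0=0$ and $T_j=\bar k(T_{j-1}+2t_j)$. Since $\bar k\ge B$, we get $T_J\le1000JB^{3/2}\bar k^JH$. Also $t^*\le HB^J\le Bt^*$. The total time is therefore at most

$$C\,\bar r\,(J+1)\,B^{5/2}(\bar k/B)^J\,\big(t^*+\sqrt QH\big)\ln(1/\epsilon).$$

Lemma 1 gives $B^J\le BK$. Thus $J\le1+\ln K/\ln B$ and $\bar r\le C\ln(BK)$. Finally $\bar k/B\le C\ln B$, and the choice of $B$ gives the claim. ∎

**Theorem 1** Let Assumptions 1–3 hold. There is an absolute constant $C$ such that, for every system, for both classes, and for all $0<\epsilon\le(2K)^{-C}$,

$$\frac1{C\ln^2(2K)}\ \le\ \frac{T^*(\epsilon)}{\mathcal T\ln(1/\epsilon)}\ \le\ e^{C\sqrt{\ln(16K)\ln\ln(16K)}}.\tag{13}$$

The lower bound holds already for quadratics. In the convex class, it holds even if every component is $\mu$-strongly convex.

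**Proof** The upper bound is Proposition 1. For the lower bound, suppose that accuracy $\epsilon$ is attainable in time $T$ in every dimension. Assumption 3 bounds the number of calls. Take the root $o$ of Lemma 6 and any $t$ with $\delta=\delta_o(t)>0$. Lemmas 6–8 apply with $\sigma\ge\delta/400$.

Put $\chi=\ln(1/r)$. Eq. (10) says that $2\cosh\chi=2+256/(\sigma Q)$. Together with $\delta\ge K^{-2}$, this gives

$$\chi\le\min\Big\{\frac{320}{\sqrt{\delta Q}},\ 15\ln(2K)\Big\}.\tag{14}$$

By Lemmas 6 and 8,

$$\ln\frac1\epsilon\le\ln8+\chi\Big(18+192\ln(2K)\frac Tt\Big)\le273\ln(2K)+192\chi\ln(2K)\frac Tt .$$

For $\epsilon\le(2K)^{-546}$ we conclude that

$$T\ge\frac{t\ln(1/\epsilon)}{384\,\chi\ln(2K)} .$$

Use the first bound in (14) and take the supremum over $t$. This gives $T\ge\sqrt QH_o\ln(1/\epsilon)/(C\ln(2K))$. Use the second and let $t$ increase to $t_o^*$. This gives $T\ge t_o^*\ln(1/\epsilon)/(C\ln^2(2K))$. Since $t_o^*+\sqrt QH_o\ge\mathcal T$, the theorem follows. ∎

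**Remark 2** The averaging rules enter Proposition 1 only through their durations and Lemma 4. Any other estimator with the same guarantees can replace them, including a nonlinear or compressed one. The acceleration comes from nesting, so it is consistent with Goujaud et al. (2023). We make no claim about the rate of the single-loop iteration of Sun et al. (2021).

## 4 Applications

### 4.1 Networks with one processor per node

Suppose that each node performs one call at a time and that a call to $f_h$ takes time $\tau_h$. Write $h\in i$ if node $i$ stores $f_h$. Then $t_o^*$ is the maximum of $2d(o,i)+\sum_{h\in i}\tau_h$ over the nodes that store data. Define

$$M_o=\Big(\sum_h\omega_h(d_h^2+\tau_h^2)\Big)^{1/2},\qquad a(i)=\sum_{h\in i}a_h,$$

where $a_h$ and a further quantity $\Gamma$ depend on the class:

| Class | $a_h$ | $\Gamma$ |
|---|---|---|
| General | $(\omega_h\tau_h^2)^{2/5}$ | $\big(\sum_ia(i)^5\big)^{1/4}$ |
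| Convex | $(\omega_h\tau_h^2)^{1/2}$ | $\max_ia(i)$ |

**Proposition 2** For every root,

$$\frac{M_o+\Gamma}{C\ln^{5/4}(2K)}\le H_o\le6(M_o+\Gamma).$$

**Proof** *Upper bound.* Fix $t>0$ and ignore the components with $\max(d_h,\tau_h)>t$. Their weight $\nu(t)$ is at most $M_o^2/t^2$.

For each other $h\in i$, put $\pi_h=ta_h/(\tau_ha(i))$, and evaluate $h$ if $\pi_h\ge1$. At each node, group the rest according to $\tau_h\in(2^{-k-1}t,2^{-k}t]$. In each group, draw $\lceil\sum\pi_h\rceil$ independent samples with probabilities proportional to $\pi_h$, and form the unbiased estimate of its weighted sum. A node works for at most $2\sum_{h\in i}\pi_h\tau_h+2t\le4t$, so the rule has duration $6t$.

Its variance is at most $\sum_{\pi_h<1}\omega_h^2\|v_h\|^2/\pi_h$. For $q=1$ this is at most $\sum_h\omega_h^2/\pi_h^4\le\Gamma^4/t^4$. For $q=2$ it is at most $\max_h\omega_h/\pi_h^2\le\Gamma^2/t^2$. In both cases $\delta_o(6t)\le(M_o^2+\Gamma^2)/t^2$.

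*Lower bound.* Write $H=H_o$. Equal inputs on the ignored components, with zero inputs elsewhere, show that $\nu(t)\le\delta_o(t)\le H^2/t^2$. In particular $\nu(t)=0$ for $t>H\sqrt K$. Hence

$$M_o^2\le2\int_0^\infty2t\,\nu(t)\,dt\le2H^2(1+\ln K).$$

For $q=1$, orthonormal inputs show that some $2^kH$-collectable set $S_k$ has $\sum_{h\notin S_k}\omega_h^2\le16^{-k}$. Take $S_0=\varnothing$. The sets $S_k\setminus S_{k-1}$ with $1\le k\le k_1=\lceil\log_4(2K)\rceil$ cover all components. Hölder's inequality gives

$$\sum_i\Big(\sum_{h\in i,\ h\in S_k\setminus S_{k-1}}a_h\Big)^5\le(2^kH)^4\,16^{1-k}=16H^4 .$$

Minkowski's inequality then gives $\Gamma^4\le16k_1^5H^4$.

For $q=2$, consider the components of one node with $\omega_h\in(2^{-k-1},2^{-k}]$, and let $\tau$ be their total cost. Give them orthogonal inputs with $\|v_h\|^2=\tau_h/(\omega_h\tau)$, and give all others zero. A $\tau/2$-collectable set misses at least half of this cost, so $\delta_o(\tau/2)\ge2^{-k-2}$. These components therefore have $\sum a_h\le2^{-k/2}\tau\le4H$. Summing over $k$ gives $\Gamma\le4H\log_2(2K)$. ∎

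Below, $\approx$ denotes equality of $T^*(\epsilon)/\ln(1/\epsilon)$ with the stated expression up to a factor $K^{o(1)}$, in the range of Theorem 1.

### 4.2 One machine with unequal smoothness

For a sum of $L_h$-smooth functions on one machine we have $M_o\le\Gamma$. The optimal time is

$$\approx\sum_h\tau_h+\frac1{\sqrt\mu}\Big(\sum_h(\tau_h^2L_h)^{2/5}\Big)^{5/4}\quad\text{in the general class},$$

$$\approx\sum_h\tau_h\Big(1+\sqrt{L_h/\mu}\Big)\quad\text{in the convex class}.$$

The convex formula agrees with accelerated gradient sliding (Lan and Ouyang, 2022) and with the unit-cost bound of Agarwal et al. (2020).

For the general class with unit costs, the best earlier bound known to us is $\tilde O(N+N^{3/4}(\sum_hL_h/\mu)^{1/2})$ (Shalev-Shwartz, 2016). By Hölder's inequality, the new expression is never larger. For $L_h=h^{-5/2}$, it reduces the coefficient of $\mu^{-1/2}$ from $N^{3/4}$ to $N^{o(1)}$.

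### 4.3 Networks with unequal data and speeds

In the setting of Sun et al. (2021), node $i$ of $m$ holds $p_i$ samples of weight $1/(mp_i)$. Let each of its calls take time $\tau_i$. Let $d_{\max}$ be the diameter, and let $\bar d=\min_o(\frac1m\sum_id(o,i)^2)^{1/2}$. The optimal time is

$$\approx d_{\max}+\max_i\tau_ip_i+\sqrt Q\Big[\bar d+\Big(\frac1m\sum_i\tau_i^2\Big)^{1/2}+\Gamma\Big].$$

Here $\Gamma=(m^{-2}\sum_i\tau_i^4p_i^3)^{1/4}$ in the general class and $\Gamma=\max_i\tau_i\sqrt{p_i/m}$ in the convex class.

With unit costs and $p_i=p$, the coefficient of $\sqrt Q$ in the general class is $1+\bar d+p^{3/4}m^{-1/4}$. The corresponding coefficients of Liu Z and Low (2024) are $p^{3/4}$ for computation and, for communication, $p^{1/4}$ divided by the square root of the spectral gap. Their method uses only gossip, whereas ours routes messages to a root.

## 5 Conclusions

The optimal time of smooth strongly convex optimization on a distributed system is determined, up to a factor $K^{o(1)}$, by how accurately the system can average vectors within each deadline. Nested heavy-ball iterations with tracked gradients attain this time, and quadratic problems show that no randomized algorithm does substantially better.

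The constants are large, and we do not know whether $K^{o(1)}$ can be replaced by a power of $\ln K$. The hard instances have high dimension. The equivalence also remains open for links of limited bandwidth and for components replicated at distant nodes that compute independently.
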